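\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\tN{\widetilde N}
\def\cA{\mathcal A}
\def\cT{\mathcal T}
\def\cS{\mathcal S}
\def\eps{\varepsilon}
\def\Leb{\mathrm{Leb}}
\def\Cov{\mathrm{Cov}}

\begin{document}

\title[Two Processes of $r$th Largest]{Two Processes of $r$th Largest: the Exact Rate of Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y^{(k)}(t)$ be the $k$th highest point up to time $t$ of a Poisson process with mean measure $\Leb\times\Pi$, where $\Pi$ is infinite and atomless with finite upper tail $Q$. We ask how closely the standardised paths $tQ(Y^{(k)}(t))-k$, $1\le t\le 3$, for the two ranks $k=r$ and $k=r+d$, can be coupled to a Gaussian process in the uniform norm. For $0\le d\le r$ and $r\to\infty$, the best error in probability has exact order
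$$\log r+(\log r)^{1/2}\bigl(d\log(er/d)\bigr)^{1/4}.$$
Thus each path alone admits a logarithmic error, but the pair does so only if $d=O(\log r)$. The lower bound holds for every coupling with every Gaussian process, and indeed with every process that is symmetric about a deterministic function. A Brownian sheet attains the rate for all ranks from $r$ to $r+d$ at once. We also correct a limit theorem of Buchmann, Maller and Resnick and show that, under their left-tail condition, it holds locally uniformly in time.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
This paper is about how accurately a Gaussian process can imitate the paths of high order extremes. Let $\Pi$ be an infinite measure on an interval, with finite upper tail $Q$, and let $Y^{(r)}(t)$ be the $r$th highest point up to time $t$ of a Poisson random measure (PRM) with mean $\Leb\times\Pi$. Buchmann, Maller and Resnick \cite{BMR} proposed viewing the whole paths $Y^{(1)},Y^{(2)},\dots$ as a process in $r$. They studied Gaussian limits for the finite dimensional distributions of $Y^{(r)}$ as $r\to\infty$, and asked whether the convergence can be strengthened. We determine how far it can be strengthened, and find that the answer for two paths is quite different from the answer for one.

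For atomless $\Pi$, put $Z_k(t)=tQ(Y^{(k)}(t))-k$, a quantity of order $\sqrt k$. For integers $0\le d\le r$ put
\begin{equation}\label{e:rho}
\rho(r,d)=\log r+(\log r)^{1/2}\bigl(d\log(er/d)\bigr)^{1/4},\qquad \rho(r,0)=\log r.
\end{equation}
We prove that $\rho(r,d)$ is the order, in probability, of the smallest uniform error on $1\le t\le3$ in a Gaussian approximation of the pair $(Z_r,Z_{r+d})$. This order is $\log r$ if $d=O(\log r)$, it is $d^{1/4}(\log r)^{3/4}$ if $d\asymp r^\beta$ with $0<\beta<1$, and it is $r^{1/4}(\log r)^{1/2}$ if $d\asymp r$.

Section \ref{sec:setup} contains notation and elementary estimates. In Section \ref{sec:one} we show that the best error for a single path has order $\log r$. It follows that, under the left-tail condition of \cite{BMR}, the normed $Y^{(r)}$ converges locally uniformly. The limit has the one dimensional laws found in \cite{BMR}, but the dependence over time stated there has to be corrected.

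The main result is the lower bound for two paths, Theorem \ref{thm:lower}, in Section \ref{sec:two}. The reason for it is as follows. The path $Y^{(r+d)}$ passes through all the values taken by $Y^{(r)}$, after a random delay. So the fine oscillations of the two paths are correlated at a random lag, and this lag can also be read off from the gap between the paths. Reflecting the pair about a deterministic centre reverses the fluctuations of the gap, but does not move the fine oscillations in time. The reflected pair therefore has its correlations in the wrong place. A Gaussian law, on the other hand, is invariant under reflection.

In Section \ref{sec:band} we construct a coupling which attains the rate for all ranks between $r$ and $r+d$ (Theorem \ref{thm:upper}), and we carry the results over to iid samples of size at least $r^2$, the lower bound when $d/\log r\to\infty$. Section \ref{sec:final} lists some questions that remain.

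We end this section with the related literature. The exponent $1/4$ comes from the work of Bahadur \cite{Bahadur} and Kiefer \cite{Kiefer} on sample quantiles; for the resulting approximation of the quantile process by a Kiefer process see \cite{CR}. The closest earlier results that we know are those of Deheuvels \cite{D97,D98}, who proved that the almost sure rate of that approximation cannot be improved; see also \cite{D00}. They concern all quantiles together, and one prescribed Gaussian law. Theorem \ref{thm:lower} uses only two ranks, is sharp at every separation $d\le r$, and allows any symmetric law. Like Deheuvels, we tell processes apart by the extremes of their short increments, an idea which goes back to B\'artfai \cite{Bartfai}. Our upper bounds rest on the constructions of \cite{KMT,Tusnady,CL,Zaitsev}. The coupling for one path adapts the method of Kurtz \cite{Kurtz}, for which see also \cite{Prodhomme}, to the known evolution of the $r$th largest in time \cite{DK,Labouriau}.

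\section{The Standardised Paths}\label{sec:setup}

\subsection{Notation}
Let $\Pi$ be a measure on $(x_l,x_u)$ with infinite total mass and $Q(x)=\Pi(x,x_u)<\infty$ for $x>x_l$. Put $q(y)=\inf\{x>x_l:Q(x)\le y\}$. Let $N$ be a PRM on $(0,\infty)^2$ with Lebesgue mean, and let $\tN=N-\Leb$. We write $N(t,x)$ for $N((0,t]\times(0,x])$, similarly for other set functions, and $N(f)=\int f\,dN$. The area of a set $R$ is $|R|$. We discard the null event that two points share a coordinate. Define
$$V_k(t)=\inf\{x:N(t,x)\ge k\},\qquad T_k(x)=\inf\{t:N(t,x)\ge k\}.$$
The map $(t,y)\mapsto(t,q(y))$ sends $N$ to a PRM with mean $\Leb\times\Pi$, so we may take $Y^{(k)}=q(V_k)$. The standardised paths are $Z_k(t)=tV_k(t)-k$, which agrees with Section \ref{sec:intro} when $\Pi$ is atomless. Since $N(t,V_k(t))=N(T_k(x),x)=k$,
\begin{equation}\label{e:basic}
Z_k(t)=-\tN(t,V_k(t)),\qquad xT_k(x)-k=-\tN(T_k(x),x).
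\end{equation}
The natural Gaussian counterpart of $Z_k$ is therefore
$$G_k(t)=-W(t,k/t),$$
where $W$ is white noise on $(0,\infty)^2$, so that $W(t,x)$ is a Brownian sheet.

Limits are taken as $r\to\infty$, with $d=d(r)$ an arbitrary sequence in the stated range. In particular, $O_P$ statements are uniform in $d$. The letters $c,C$ denote positive constants not depending on $r$ or $d$. For $1\le d\le r$ we put
$$L=\log(er/d),\qquad \Delta=\sqrt{dL}.$$
Then $\Delta$ increases with $d$ and $\sqrt d\le\Delta\le\sqrt r$. If $d\ge\log r$, then $c\log r\le\Delta\le Cd$ and $\rho(r,d)\asymp\sqrt{\Delta\log r}$. We often use Bernstein's inequality,
\begin{equation}\label{e:bern}
P[\,|\tN(f)|>z]\le2\exp\Bigl\{-\frac{z^2}{2\int f^2+z\sup|f|}\Bigr\}.
\end{equation}

\subsection{Regular configurations}
Fix $\Theta\ge4$ and let $\mathbb B=(0,2\Theta]\times(0,3\Theta r]$. Constants may depend on $\Theta$, which equals $4$ outside Sections \ref{sec:coupling} and \ref{sec:flt}. The \emph{distance} between $(t,x)$ and $(t',x')$ will mean $r|t-t'|+|x-x'|$. Let $\omega(D)$ be the supremum of $|\tN(t,x)-\tN(t',x')|$ over pairs in $\mathbb B$ at distance at most $D$. Call $N$ \emph{regular} if
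\begin{equation}\label{e:reg}
|\tN(R)|\le C_0\bigl(\sqrt{|R|\log r}+\log r\bigr)
\end{equation}
for all rectangles $R\subset\mathbb B$ with sides parallel to the axes.

\begin{Lemma}\label{lem:mod}
For a suitable $C_0$, $N$ is regular with probability tending to $1$. If $\log r\le d\le r$ and $K$ is fixed, then $\omega(Kd)=O_P(\Delta)$. In particular, $\sup_{\mathbb B}|\tN(t,x)|=O_P(\sqrt r)$.
\end{Lemma}

\begin{proof}
Apply \eqref{e:bern} to the $O(r^4)$ rectangles with corners on a grid of mesh $1/r$ in time and $1$ in height. Any other rectangle lies between two of these whose areas differ by $O(1)$. This proves the first statement.

For the second, cut $\mathbb B$ into $O(e^L)$ vertical strips of area of order $d$, and likewise into horizontal strips. Let $R'$ range over the subrectangles of a strip $R$ which share its lower left corner. Doob's $L^2$ inequality, applied in each coordinate in turn, gives
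$$E\sup_{R'}e^{\pm\lambda\tN(R')}\le16e^{\lambda^2|R|},\qquad0\le\lambda\le1.$$
Take $\lambda=\sqrt{L/(2d)}$. The probability that $|\tN(R')|>z\Delta$ for some strip and some $R'$ is then at most $C\exp\{(C-z/\sqrt2)L\}$. Each increment in the definition of $\omega(Kd)$ is a signed sum of boundedly many terms $\tN(R')$. For the last statement take $d=r$.
\end{proof}

\begin{Lemma}\label{lem:reg}
Let $r$ be large, $N$ regular, and $r\le k,k'\le2r$.

{\rm(a)} For $t,t'\in[1/\Theta,\Theta]$ and $D=|k-k'|+r|t-t'|+\log r$,
\begin{gather*}
|Z_k(t)|\le C\sqrt{r\log r},\qquad |Z_k(t)-Z_{k'}(t')|\le C\sqrt{D\log r},\\
|V_k(t)-V_{k'}(t')-(k/t-k'/t')|\le C\sqrt{D\log r}.
\end{gather*}

{\rm(b)} For $x,x'\in[r/2,r]$ and $D=|k-k'|+|x-x'|+\log r$,
\begin{gather*}
r|T_k(x)-k/x|\le C\sqrt{r\log r},\\
r|T_k(x)-T_{k'}(x')-(k/x-k'/x')|\le C\sqrt{D\log r}.
\end{gather*}
\end{Lemma}

\begin{proof}
We have $N(t,3\Theta r)>k$, so $(t,V_k(t))\in\mathbb B$, and the first bound follows from \eqref{e:basic} and \eqref{e:reg}. Put $u=|V_k(t)-V_{k'}(t')|$. The same two relations bound $|Z_k(t)-Z_{k'}(t')|$ by $C\sqrt{(D+u)\log r}$. Since $D\le Cr$, this bound also holds for $|Z_k(t)/t-Z_{k'}(t')/t'|$. Now $V_k(t)=k/t+Z_k(t)/t$, so $u\le CD+C\sqrt{(D+u)D}$. Hence $u\le CD$, and (a) follows. Part (b) is the same argument with the axes exchanged.
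\end{proof}

\section{Gaussian Approximation of a Single Path}\label{sec:one}

\subsection{A coupling with logarithmic error}\label{sec:coupling}
Write $V=V_r$ and $t_0=1/\Theta$. Given $V(t_0)$, the heights of the $r-1$ lower points are iid uniform on $(0,V(t_0))$. The next point below $V$ arrives at rate $V$ and has a uniform height. At that moment $V$ is replaced by the maximum of $r$ independent uniforms on $(0,V)$, so it is multiplied by $e^{-E/r}$ with $E$ standard exponential. Given the new value, the lower heights are again iid uniform, and the argument repeats.

Let $\nu$ be a unit rate Poisson process and $S(u)=\sum_{i\le\nu(u)}E_i$, where the $E_i$ are standard exponential and $V(t_0),\nu,E_1,E_2,\dots$ are independent. By the previous paragraph we may represent $V$ on $[t_0,\infty)$ as
\begin{equation}\label{e:rep}
\begin{gathered}
V(t)=\eta(A(t)),\qquad\eta(u)=V(t_0)e^{-S(u)/r},\\
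A=\theta^{-1},\qquad\theta(u)=t_0+\int_0^u\frac{dz}{\eta(z)}.
\end{gathered}
\end{equation}
Here $A(t)=\int_{t_0}^tV(v)\,dv$. For later use we also follow the noise under the path, and its Gaussian counterpart:
\begin{align*}
M_1(t)&=\tN\{(v,y):t_0<v\le t,\ y\le V(v-)\}=\nu(A(t))-A(t),\\
m_1(t)&=W\{(v,y):t_0<v\le t,\ y\le r/v\}.
\end{align*}
Note that $M_1$ is a function of the path $V$.

\begin{Proposition}\label{prop:one}
The path $V$ and the pair $(G_r,m_1)$ can be coupled so that
$$\sup_{1/\Theta\le t\le\Theta}\bigl(|Z_r(t)-G_r(t)|+|M_1(t)-m_1(t)|\bigr)=O_P(\log r).$$
\end{Proposition}

\begin{proof}
We use Zaitsev's theorem \cite{Zaitsev}: the partial sums of iid centred random vectors, with a moment generating function finite near $0$, can be coupled with Gaussian partial sums of the same covariance so that the $n$th difference is $O(\log n)$ almost surely. The L\'evy process $(\nu(u)-u,\nu(u)-S(u))$ has identity covariance at time $1$, and its oscillation over a unit interval has exponential tails. So on $[0,2\Theta^2r]$ it is within $O_P(\log r)$ of a planar Brownian motion $(B_1,B_2)$. Since $t_0V(t_0)$ is a sum of $r$ standard exponentials, we can independently arrange that $Z_r(t_0)=\sqrt r\,\xi+O_P(\log r)$ with $\xi$ standard normal.

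Define $\hat\eta,\hat\theta,\hat A,\hat V$ by \eqref{e:rep}, with the same initial value and with $u+B_1(u)-B_2(u)$ in place of $S(u)$. On $[0,2\Theta^2r]$ we have $\hat\eta/\eta=1+O_P(r^{-1}\log r)$, and $cr\le\eta\le Cr$ with probability tending to $1$. Hence $\hat\theta-\theta=O_P(r^{-1}\log r)$ there, and $\hat A-A=O_P(\log r)$ on $[t_0,\Theta]$. The increments of $B_i$ over subintervals of $[0,2\Theta^2r]$ of length $O(\log r)$ are uniformly $O_P(\log r)$. With $M_2=\nu(A)-S(A)$ we get, uniformly on $[t_0,\Theta]$,
$$M_i=B_i(\hat A)+O_P(\log r),\qquad\hat V(t)=V(t)+O_P(\log r)=r/t+O_P(\sqrt r).$$

Each $\hat A(t)$ is a stopping time for the filtration generated by $V(t_0)$, $\xi$ and $(B_1,B_2)$. So the $B_i(\hat A)$ are orthogonal continuous local martingales with bracket $\int\hat V$. By L\'evy's characterisation, the processes
$$n_i(t)=\int_{t_0}^t\bigl(r/(v\hat V(v))\bigr)^{1/2}\,dB_i(\hat A(v))$$
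are Gaussian martingales with variance $r\log(t/t_0)$, independent of each other and of $\xi$. The bracket of $n_i-B_i(\hat A)$ is $\int(\sqrt{r/v}-\hat V(v)^{1/2})^2dv=O_P(1)$. Thus $M_i=n_i+O_P(\log r)$ uniformly.

By Lemma \ref{lem:mod}, $r\log(tV(t)/r)=Z_r(t)+O_P(1)$ uniformly. Also $S(A)=A+M_1-M_2$. Taking logarithms in \eqref{e:rep} therefore gives
$$Z_r(t)=\sqrt r\,\xi-\int_{t_0}^tZ_r(v)\frac{dv}v+n_2(t)-n_1(t)+O_P(\log r).$$
Without the error term this equation has the solution
$$g(t)=\frac1t\Bigl(t_0\sqrt r\,\xi+\int_{t_0}^tv\,d(n_2-n_1)(v)\Bigr),$$
and Gronwall's inequality gives $Z_r=g+O_P(\log r)$. Finally,
$$\Cov(g(t),g(t'))=r\,\frac{t\wedge t'}{t\vee t'},\qquad\Cov(g(t),n_1(t'))=-\frac rt\,(t\wedge t'-t_0).$$
These are the covariances of $(G_r,m_1)$, so $(g,n_1)$ has the required law.
\end{proof}

\subsection{The functional limit of $Y^{(r)}$}\label{sec:flt}
The left-tail condition of \cite{BMR} requires functions $a(u)>0$ and $b(u)$, which we take to be measurable, such that
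\begin{equation}\label{e:tail}
\frac{u-Q(a(u)x+b(u))}{\sqrt u}\to h(x)\qquad(u\to\infty).
\end{equation}
Here $h$ is an increasing homeomorphism of an open interval onto $\R$, as are all the limits listed in \cite{BMR}.

\begin{Corollary}\label{cor:flt}
Assume \eqref{e:tail}. For each $\Theta$, the path $Y^{(r)}$ can be coupled with a standard Brownian motion $B$ so that
$$\sup_{1/\Theta\le t\le\Theta}\Bigl|\frac{Y^{(r)}(t)-b(r/t)}{a(r/t)}-h^{-1}\Bigl(\frac{B(t^2)}{t^{3/2}}\Bigr)\Bigr|\stackrel P\to0.$$
In particular, if $a$ and $b$ are continuous, there is weak convergence in the $J_1$ topology on $D(0,\infty)$.
\end{Corollary}

\begin{proof}
Since $q(y)>x$ if and only if $Q(x)>y$, \eqref{e:tail} gives
$$\bigl(q(u-z\sqrt u)-b(u)\bigr)/a(u)\to h^{-1}(z).$$
By monotonicity this holds locally uniformly in $z$. With $u=r/t$ and $z=-Z_r(t)/\sqrt{rt}$ we have $q(u-z\sqrt u)=Y^{(r)}(t)$. Now apply Proposition \ref{prop:one}, noting that $-G_r(t)/\sqrt r$ has the law of the process $B(t^2)/t$.
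\end{proof}

\begin{Remark}
Proposition 4.2 in the arXiv version of \cite{BMR} gives the limit as $h^{-1}(B(t)/t)$. The marginals agree with ours, but the underlying correlation at times $t_1<t_2$ is $t_1/t_2$, not $\sqrt{t_1/t_2}$. The proof there gives the counts called $N_2$ and $N_3$ the same Gaussian limit. In fact $N_2-N_3$ is independent of $N_3$ and has variance asymptotic to $r(1-t_1/t_2)$.
\end{Remark}

\subsection{Reflection and a first lower bound}
Call a c\`adl\`ag process $X$ on $[1,3]$, possibly vector valued, \emph{symmetric} if $X$ and $2m-X$ have the same law for some deterministic function $m$. Gaussian processes are symmetric, whatever their mean and covariance. Let $\|\cdot\|$ denote the supremum norm on $[1,3]$.

\begin{Lemma}\label{lem:reflect}
Let $\mathcal K\subset\{r,\dots,2r\}$. Suppose that, along a sequence $r\to\infty$, there are symmetric processes $X=(X_k)_{k\in\mathcal K}$, numbers $\eps=\eps(r)$ and a fixed $p>1/2$ such that
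$$P\bigl[\max\nolimits_{k\in\mathcal K}\|Z_k-X_k\|\le\eps\bigr]\ge p.$$
Then there are a copy $N'$ of $N$, with paths $V'_k,Z'_k$, an event $\cA$ with $\liminf P(\cA)>0$, and deterministic functions $\zeta_k,\mu_k$, such that on $\cA$ both $N$ and $N'$ are regular and
\begin{equation}\label{e:reflect}
\|Z_k+Z_k'-\zeta_k\|\le4\eps,\qquad\|V_k+V'_k-\mu_k\|\le4\eps,\qquad k\in\mathcal K.
\end{equation}
Moreover $\mu_k$ is the sum of the paths $V_k$ of two regular configurations.
\end{Lemma}

\begin{proof}
By sampling from a conditional law, construct $N'$ so that $(N',2m-X)$ has the law of $(N,X)$. Let $\cA$ be the event that both approximations hold to within $\eps$ and both configurations are regular. Then $P(\cA)\ge2p-1-o(1)$, and $\|Z_k+Z_k'-2m_k\|\le2\eps$ on $\cA$. Let $\zeta_k$ and $\mu_k$ be the values of $Z_k+Z'_k$ and $V_k+V'_k$ at one fixed outcome in $\cA$.
\end{proof}

\begin{Proposition}\label{prop:log}
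If the hypothesis of Lemma \ref{lem:reflect} holds with $\mathcal K=\{r\}$, then $\liminf\eps/\log r>0$.
\end{Proposition}

\begin{proof}
Put $t_j=1+j/r$ and $D_j=Z_r(t_{j+1})-Z_r(t_j)$ for $0\le j<2r$, and define $D'_j$ likewise from $N'$. Since $V$ is nonincreasing, $D_j\le V(t_j)/r$. Since $ED_j=0$, this gives $E|D_j|\le2$. So for a large constant $K$, each event $[D_j+D_j'\ge-K]$ meets $\cA$. By \eqref{e:reflect}, $\zeta_r(t_{j+1})-\zeta_r(t_j)\ge-K-8\eps$ for every $j$. On $\cA$ we have $D'_j\le2$, and so
$$\min\nolimits_jD_j\ge-K-2-16\eps\quad\text{on }\cA.$$
Now use \eqref{e:rep}, started at time $1$. We have $\int_1^3V\sim r\log3$ in probability. So with probability tending to $1$ there are at least $r$ jumps in $(1,3]$, and one of them has $E_i>\frac12\log r$. At that jump $Z_r$ falls by $tV(t)(e^{E_i/r}-1)\ge\frac13\log r$. Hence $\min_jD_j\le2-\frac13\log r$ with probability tending to $1$.
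\end{proof}

\section{The Lower Bound for Two Paths}\label{sec:two}

\begin{Theorem}\label{thm:lower}
For every $p>1/2$ there are $c>0$ and $r_0$ with the following property. Let $r\ge r_0$ and $0\le d\le r$. Let $(X_r,X_{r+d})$ be any symmetric process on $[1,3]$, coupled in any way with $N$. Then
$$P\bigl[\|Z_r-X_r\|\vee\|Z_{r+d}-X_{r+d}\|\le c\rho(r,d)\bigr]<p.$$
\end{Theorem}

The proof takes up this section. Suppose the theorem is false. Then the hypothesis of Lemma \ref{lem:reflect} holds along some sequence, with $\mathcal K=\{r,s\}$, $s=r+d$, and $\eps=o(\rho(r,d))$. If $d=O(\log r)$ along a subsequence, then $\rho(r,d)=O(\log r)$ there, which contradicts Proposition \ref{prop:log}. So $d/\log r\to\infty$, and hence $\Delta/\log r\to\infty$.

\subsection{Second differences}
Put $H=\kappa\Delta$, where $\kappa\to0$ so slowly that $\kappa\ge1/\log r$, $H/\log r\to\infty$ and $\eps=o(\sqrt{H\log r})$. Set
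$$\delta=H/r,\qquad w^2=4\delta(r+s)\log(1/\delta).$$
As $H\le\sqrt r$, we have $\log(1/\delta)\asymp\log r$ and $w\asymp\sqrt{H\log r}$. We record that
\begin{equation}\label{e:scales}
\begin{gathered}
\eps+\log r=o(w),\qquad w=o(H),\qquad H=o(d),\\
H^2/d=o(L),\qquad H\ge\sqrt d/\log r.
\end{gathered}
\end{equation}
For a function $f$ and a point $(a,x)$, define
$$\nabla f(a)=f(a)-2f(a+\delta a)+f(a+2\delta a),$$
\begin{align*}
\phi_{a,x}={}&1_{(a,a+\delta a]\times(0,x]}-1_{(a+\delta a,a+2\delta a]\times(0,x]}\\
&+1_{(0,a]\times(x-2\delta x,x-\delta x]}-1_{(0,a]\times(x-\delta x,x]}.
\end{align*}
Thus $\phi_{a,x}$ lives on one vertical and one horizontal strip, $\int\phi_{a,x}=0$, and $\int\phi_{a,x}^2=4\delta ax$.

\begin{Lemma}\label{lem:haar}
Let $N$ be regular, $k\in\{r,s\}$ and $a\in[1,2.9]$. If $(a',x)$ is at distance $o(H)$ from $(a,V_k(a))$, then $\nabla Z_k(a)=N(\phi_{a',x})+o(w)$. The error is uniform for any given bound $o(H)$ on the distance.
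\end{Lemma}

\begin{proof}
For $i=0,1,2$, Lemma \ref{lem:reg}(a) shows that $(a+i\delta a,V_k(a+i\delta a))$ is at distance $o(H)$ from $(a'+i\delta a',x-i\delta x)$. By \eqref{e:basic} and \eqref{e:reg},
\begin{align*}
Z_k(a+i\delta a)={}&-\tN(a',x)-\tN((a',a'+i\delta a']\times(0,x])\\
&+\tN((0,a']\times(x-i\delta x,x])+o(w),
\end{align*}
where a corner of area $O(\delta H)$ has been absorbed in the error. Take the second difference in $i$.
\end{proof}

We compare the largest values of $\nabla Z_r(a)+\nabla Z_s(b)$ in two situations. When $V_r(a)$ and $V_s(b)$ are well separated, the two horizontal strips are disjoint. When they nearly agree, the strips overlap and the variance is larger.

\subsection{Paths at different heights}

\begin{Lemma}\label{lem:apart}
Fix $K$. With probability tending to $1$,
$$|\nabla Z_r(a)+\nabla Z_s(b)|\le1.5w+o(w)$$
for all $a,b\in[1,2.9]$ with $|rb-sa|\le K\sqrt{d\log r}$ and $|V_r(a)-V_s(b)|\ge20H$.
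\end{Lemma}

\begin{proof}
Let $N$ be regular. Round $(a,V_r(a))$ and $(b,V_s(b))$ to points $(a',x)$ and $(b',y)$ of a grid of mesh $\delta/\log r$ in time and $H/\log r$ in height. By Lemma \ref{lem:reg}(a),
\begin{equation}\label{e:quad}
\begin{gathered}
|x-r/a'|\le C\sqrt{r\log r},\qquad|rb'-sa'|\le C\sqrt{d\log r},\\
10H\le|x-y|\le C\sqrt{d\log r}.
\end{gathered}
\end{equation}
Regularity also gives $|N(a',x)-r|\le H$. By \eqref{e:scales}, at most $\delta^{-1}(\sqrt r/H)(\log r)^C$ grid quadruples satisfy \eqref{e:quad}.

Fix one of them and let $\phi=\phi_{a',x}+\phi_{b',y}$. The two horizontal strips have width at most $3H$, so they are disjoint. The two vertical strips are disjoint because $b'-a'\ge(1-o(1))d/r$ and $H=o(d)$. A vertical and a horizontal strip meet in area $O(\delta H)$. Hence $\int\phi^2\sim4\delta(r+s)$. Since $w=o(H)$, \eqref{e:bern} gives
$$P[\,|N(\phi)|>1.5w]\le\delta^{9/8-o(1)}.$$
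The part of $(0,a']\times(0,x]$ outside the four strips has area at least $r/2$. Its Poisson count is independent of the points in the strips, and takes no value with probability above $C/\sqrt r$. Therefore
$$P[\,|N(\phi)|>1.5w,\ |N(a',x)-r|\le H]\le C(H/\sqrt r)\,\delta^{9/8-o(1)}.$$
The sum over all quadruples is $\delta^{1/8-o(1)}\to0$. Lemma \ref{lem:haar} completes the proof.
\end{proof}

\subsection{Paths at the same height}
We now find a larger value at a common height, even when a short range of delays is forbidden.

\begin{Lemma}\label{lem:together}
Fix $K$. Let $J(a)$, $a>0$, be the sections of a deterministic planar Borel set, each of diameter at most $K\delta$. With probability tending to $1$, there is $x\in[0.8r,0.9r]$ such that $a=T_r(x)$ and $b=T_s(x)$ lie in $[1.1,2.6]$ and satisfy
$$b\notin J(a),\qquad N(\phi_{a,x}+\phi_{b,x})\ge1.6w.$$
\end{Lemma}

\begin{proof}
\emph{Step 1: disjoint windows.} Let $n_1=\lceil r/(200d)\rceil$ and $n_2=\lfloor d/(200H)\rfloor$, so that $n_1n_2\asymp1/\delta$. For $0\le i<n_1$ and $0\le j<n_2$, put
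$$x_{ij}=0.9r-10id-10jH,\qquad a_{ij}=T_r(x_{ij}),\qquad b_{ij}=T_s(x_{ij}).$$
The levels $x_{ij}$ lie in $[0.8r,0.9r]$ and are at least $10H$ apart. Let $\Omega_0$ be the event that the times $a_{ij},b_{ij}$ all lie in $[1.1,2.6]$, are more than $10\delta$ apart, and occur in the order
$$\dots<a_{i0}<\dots<a_{i,n_2-1}<b_{i0}<\dots<b_{i,n_2-1}<a_{i+1,0}<\cdots.$$
If each $T_k(x)$ is replaced by $k/x$, the gaps within a run of $a$'s or of $b$'s are at least $12\delta$, and the gaps between runs are at least $d/r$. By Lemma \ref{lem:reg}(b), for regular $N$ the errors in these gaps are $o(\delta)$ and $o(d/r)$ respectively. So $P(\Omega_0)\to1$.

To each of the times $T$ attach the window $I_T=(T,T+2\delta T)$, and to each of the levels $x$ the window $I^x=(x-2\delta x,x)$. On $\Omega_0$ the windows on each axis are disjoint, and contain none of the times or levels.

\emph{Step 2: many delays are allowed.} Call $(i,j)$ \emph{usable} if $b_{ij}\notin J(a_{ij})$. Given the points up to the stopping time $a_{ij}$, the variable $x_{ij}(b_{ij}-a_{ij})$ has the law of $\Gamma_d$, a sum of $d$ standard exponentials. So $(i,j)$ is usable with conditional probability at least
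$$\pi=\inf\nolimits_zP[\,|\Gamma_d-z|>KH].$$
By Stirling's formula, the density of $\Gamma_d$ is at most $Cd^{-1/2}$, and at $d+u$ with $|u|\le d/2$ it is at least $cd^{-1/2}e^{-Cu^2/d}$. Hence
$$1-\pi\le CH/\sqrt d,\qquad\pi\ge ce^{-CH^2/d}=ce^{-o(L)}.$$
It follows that $(1-\pi)/(n_1\pi)\to0$. Indeed, on a subsequence where $L$ is bounded we have $\pi\to1$, and on one where $L\to\infty$ we have $n_1\pi\ge ce^{L-o(L)}\to\infty$.

Fix $j$, put $a_{n_1,j}=\infty$, and let $\chi_i$ be the indicator that $(i,j)$ is usable or $b_{ij}>a_{i+1,j}$. Then $\chi_i$ is determined at time $a_{i+1,j}$, and has conditional mean at least $\pi$ at time $a_{ij}$. So $\sum_i\chi_i$ stochastically dominates a binomial $(n_1,\pi)$ variable. By Chebyshev's inequality it is at least $n_1\pi/2$ with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, this holds for at least half of the indices $j$ with probability tending to $1$. On $\Omega_0$, $\chi_i$ is just the indicator that $(i,j)$ is usable. Thus, with probability tending to $1$, the number of usable pairs is at least
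\begin{equation}\label{e:usable}
n_1n_2\pi/4=\delta^{-1+o(1)}.
\end{equation}

\emph{Step 3: independent signs.} Label the points of $N$ in $\mathbb B$ in random order, so that given their number they are iid uniform. For each point and each of its two coordinates, consider the map on $\Omega_0$ which reflects that coordinate in the midpoint of the window containing it, and does nothing if there is no such window.

No coordinate is moved across one of the times or levels. So the counts $N(T,x)$ and $N(T-,x)$ at these times and levels are unchanged, and hence so are all the $a_{ij}$ and $b_{ij}$. The maps are therefore commuting involutions of $\Omega_0$. They also preserve Lebesgue measure. To see this, partition $\Omega_0$ according to which labels mark the times, and which window contains the given coordinate. Each piece is mapped onto itself by an affine map with determinant $\pm1$.

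Consequently, given its orbit under these maps, the configuration is uniform on that orbit. In other words, the coordinates lying in windows choose their halves of the windows by independent fair signs.

Consider $\Lambda_{ij}=N(\phi_{a,x}+\phi_{b,x})$ with $(a,b,x)=(a_{ij},b_{ij},x_{ij})$. It is a weighted sum of signs belonging to the three windows $I_a,I_b,I^x$. The weights are at most $2$ and are constant on the orbit. So, given the orbit, the $\Lambda_{ij}$ are independent and centred, with variances
\begin{align*}
\sigma_{ij}^2={}&N(I_a\times(0,x])+N(I_b\times(0,x])\\
&+4N((0,a]\times I^x)+N((a,b]\times I^x).
\end{align*}
For regular $N$ we have, uniformly in $i$ and $j$,
$$\sigma_{ij}^2\sim2\delta x(4a+2b)\sim4\delta(2r+s)\ge\tfrac43\cdot4\delta(r+s),$$
because $s\le2r$. Let $\Omega_1\subset\Omega_0$ be the event that the number of usable pairs is at least \eqref{e:usable}, and that $1.33\le\sigma_{ij}^2/(4\delta(r+s))\le2$ for all $i,j$. This event and the set of usable pairs depend only on the orbit, and $P(\Omega_1)\to1$.

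We apply Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{LT}. It says that a sum of independent, centred, uniformly bounded variables with total variance $\sigma^2$ exceeds $\lambda\sigma$ with probability at least $\exp\{-(1+o(1))\lambda^2/2\}$, when $\lambda\to\infty$ and $\lambda/\sigma\to0$. On $\Omega_1$, the choice $\lambda=1.6w/\sigma_{ij}$ meets these conditions, and $\lambda^2/2\le(2.56/2.66)\log(1/\delta)$. So each $\Lambda_{ij}$ exceeds $1.6w$ with conditional probability at least $\delta^{0.97}$. By \eqref{e:usable} and conditional independence, one of the usable pairs does so with probability tending to $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Take $N',\cA,\zeta_k,\mu_k$ from Lemma \ref{lem:reflect}. Proposition \ref{prop:one}, applied at the rank $k\in\{r,s\}$, shows that the variables $\nabla Z_k(a)/(\sqrt H+\log r)$, $a\in[1,2.9]$, form a tight family. So for each such $a$ there is an outcome in $\cA$ at which $|\nabla Z_k(a)|+|\nabla Z'_k(a)|\le C(\sqrt H+\log r)$. Since $\zeta_k$ is deterministic, \eqref{e:reflect} gives $\sup_a|\nabla\zeta_k(a)|=o(w)$. Using \eqref{e:reflect} again,
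\begin{equation}\label{e:opposite}
\sup_{1\le a\le2.9}|\nabla Z_k(a)+\nabla Z'_k(a)|=o(w)\quad\text{on }\cA.
\end{equation}

For $a\in[1,3]$ put
$$J(a)=\{b\in[1,3]:|\mu_r(a)-\mu_s(b)|\le30H\},$$
and let $J(a)$ be empty otherwise. By Lemma \ref{lem:reg}(a), $\mu_s(b)-\mu_s(b')\ge r(b'-b)/5$ whenever $b'-b\ge\delta$. So $J(a)$ has diameter at most $300\delta$.

Since $\liminf P(\cA)>0$, for large $r$ there is an outcome in $\cA$ at which $N$ satisfies the conclusion of Lemma \ref{lem:together} and $N'$ satisfies that of Lemma \ref{lem:apart}, the latter with a large fixed $K$. Let $x,a,b$ be given by Lemma \ref{lem:together}. The rectangle $(0,a]\times(V_r(a),x]$ contains no point of $N$, so \eqref{e:reg} gives $V_r(a)=x+O(\log r)$. Likewise $V_s(b)=x+O(\log r)$. By Lemma \ref{lem:haar} and \eqref{e:opposite},
\begin{equation}\label{e:large}
|\nabla Z'_r(a)+\nabla Z'_s(b)|\ge1.6w-o(w).
\end{equation}
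On the other hand $b\notin J(a)$, so \eqref{e:reflect} gives
$$|V'_r(a)-V'_s(b)|\ge30H-8\eps-O(\log r)\ge20H.$$
Also, by Lemma \ref{lem:reg}(b),
$$|rb-sa|=|r(b-a-d/x)-d(a-r/x)|\le C\sqrt{d\log r},$$
with $C$ not depending on $K$. So Lemma \ref{lem:apart} bounds the left side of \eqref{e:large} by $1.5w+o(w)$. This contradiction proves the theorem.\qed

\section{A Matching Coupling for a Band of Ranks}\label{sec:band}
Coupling $N$ directly with $W$ and using \eqref{e:basic} leaves a Bahadur--Kiefer error, which does not decrease with $d$. Instead we couple the $r$th path first, and then the points beyond it. That these points are fresh, given the first $r$ paths, is the idea behind the identities in law in \cite[Section 2]{BMR}.

\subsection{The points beyond the $r$th path}
Let $V=V_r$ and $t_0=1/4$. Move each point $(v,y)$ of $N$ with $v>t_0$ and $y>V(v-)$ to $(v,\,y-V(v-)+r/v)$, and call the resulting point process $N^*$.

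\begin{Lemma}\label{lem:fresh}
$N^*$ is a PRM with Lebesgue mean on $\{v>t_0,\ vy>r\}$, and is independent of $(V(t),t\ge t_0)$.
\end{Lemma}

\begin{proof}
After time $t_0$, let $N^\circ$ consist of the points of $N$ with $y\le V(v-)$, together with the points of an independent copy of $N$ with $y>V(v-)$. The rearrangement which produces $(N^\circ,N^*)$ is predictable and preserves length on each vertical line. So this pair, viewed as one marked point process, has Lebesgue measure as its compensator. A point process with a deterministic compensator, continuous in time, is Poisson relative to its filtration \cite[Theorem II.4.8]{JS}. Hence $N^\circ$, $N^*$ and the points up to time $t_0$ are independent. The path $V$ is a function of the first and the last of these.
\end{proof}

For an interval $I=(\alpha,\gamma]$ define the curved triangle
$$\cT(I)=\{(v,y):\alpha<v\le\gamma,\ r/v<y\le r/\alpha\}.$$
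Errors of the order of the fourth root of the area are known for planar sets with curved boundaries \cite{Massart}. We need the following version, in which no logarithm is wasted.

\begin{Lemma}\label{lem:tri}
Let $\log r\le d\le r$, and let $\mathcal J$ be a family of at most $r^3$ subintervals of $(1/2,3]$, each of length at most $3d/r$. Then $N^*$ can be coupled with a white noise $W$ on its domain so that
$$\max_{J\in\mathcal J}|\tN^*(\cT(J))-W(\cT(J))|=O_P\bigl(\sqrt{\Delta\log r}\bigr).$$
\end{Lemma}

\begin{proof}
If $d\le\sqrt r$, then $|\cT(J)|=O(1)$ and both terms are uniformly $O_P(\log r)$ under any coupling. So let $d>\sqrt r$.

We use Tusn\'ady's theorem \cite{Tusnady,CL}. For $n\ge2$, the counting function $F_n(u,v)$ of $n$ iid uniform points in the unit square can be coupled with a bivariate Brownian bridge $\beta$ so that
$$P\bigl[\sup|F_n(u,v)-nuv-\sqrt n\beta(u,v)|>(z+C\log n)\log n\bigr]\le Ce^{-cz}$$
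for all $z\ge0$. Write $\|X\|_{\psi}=\inf\{z>0:Ee^{|X|/z}\le2\}$. Let $n$ now be Poisson with mean $\lambda$, coupled by \cite{KMT} with a standard normal $\xi$ so that $\|n-\lambda-\sqrt\lambda\,\xi\|_\psi\le C\log(2+\lambda)$, and apply the theorem conditionally on $(n,\xi)$. Then $\sqrt\lambda(\beta(u,v)+uv\xi)$ is a Brownian sheet of intensity $\lambda$. Both $\sqrt n-\sqrt\lambda$ and $\sup|\beta|$ have uniformly sub-Gaussian tails. It follows that on any rectangle $R$, the PRM and white noise can be coupled with
\begin{equation}\label{e:tus}
\bigl\|\sup\nolimits_{R'}|\tN^*(R')-W(R')|\bigr\|_\psi\le C\log^2(2+|R|),
\end{equation}
where $R'$ ranges over the subrectangles of $R$.

Bisect $(1/2,3]$ repeatedly, stopping when the pieces first have length at most $r^{-1/2}$. For an interval $I$ that is split into halves $I_-$ and $I_+$, the set $R_I=\cT(I)\setminus(\cT(I_-)\cup\cT(I_+))$ is a rectangle. If $I$ is $j$ generations above the last, then $|R_I|\asymp4^j$. The $R_I$ are disjoint. Use the coupling \eqref{e:tus} independently on each of them, and take $W$ independent of $N^*$ elsewhere.

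Fix $J\in\mathcal J$. The set $\cT(J)$ splits into three parts, and each bound below holds with probability at least $1-r^{-4}$.
\begin{enumerate}
\item The rectangles $R_I$ with $I\subset J$. There are at most $C2^{-j}d/\sqrt r$ of these in generation $j$. Their errors are independent and centred, and the squares of their $\psi$-norms sum to at most $C(d/\sqrt r)\sum_j2^{-j}j^4$. By Bernstein's inequality for subexponential variables, the total error is at most $C((d/\sqrt r)\log r)^{1/2}+C\log^3r$.
\item Subrectangles of the $O(\log r)$ rectangles $R_I$ for which $I$ meets $J$ but is not contained in it. By \eqref{e:tus}, these contribute at most $C\log^4r$.
\item A set covered by $O(d/\sqrt r)$ triangles of the last generation, each of area $O(1)$. By \eqref{e:bern} and the Gaussian tail bound, this contributes at most $C((d/\sqrt r)\log r)^{1/2}+C\log r$.
\end{enumerate}
Since $d/\sqrt r\le\Delta$ and $\Delta\ge r^{1/4}$, a union bound over $\mathcal J$ finishes the proof.
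\end{proof}

\subsection{The upper bound}

\begin{Theorem}\label{thm:upper}
For $0\le d\le r$ there is a coupling of $N$ and $W$ such that, uniformly in $d$,
$$\max_{r\le k\le r+d}\ \sup_{1\le t\le3}|Z_k(t)+W(t,k/t)|=O_P(\rho(r,d)).$$
\end{Theorem}

\begin{proof}
As $\rho(r,\lceil\log r\rceil)\asymp\log r$, we may assume that $d\ge\log r$. We may also restrict $t$ to multiples of $1/r$, since between these all the $Z_k$ and $G_k$ vary by $O_P(\log r)$, by Lemma \ref{lem:reg}(a) and Gaussian tail bounds. All estimates below are uniform in $k$ and $t$. Put
$$x=V_k(t),\qquad\tau=T_r(x),\qquad x_0=k/t,\qquad\tau_0=r/x_0.$$
Then $1/2\le\tau_0\le t$ and $t-\tau_0\le3d/r$.

The pair $(G_r,m_1)$ depends only on the white noise in $\{vy\le r\}$. By Lemma \ref{lem:fresh}, we can therefore use Proposition \ref{prop:one} for $V$ and, independently, Lemma \ref{lem:tri} for $N^*$ and the intervals $(\tau_0,t]$. The rest of $N$ and of $W$ is sampled from the respective conditional laws. Cutting up the rectangle $(0,t]\times(0,x_0]$ gives
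\begin{equation}\label{e:Gdec}
G_k(t)=G_r(\tau_0)-\bigl(m_1(t)-m_1(\tau_0)\bigr)-W\bigl(\cT((\tau_0,t])\bigr).
\end{equation}

Let $N$ be regular. Then $x\asymp r$, and $1/2-o(1)\le\tau\le t$ by \eqref{e:basic}. The rectangle $(0,\tau]\times(V(\tau),x]$ is empty, so $-\tN(\tau,x)=Z_r(\tau)+O(\log r)$. Also $V(v-)\ge x$ for $v\le\tau$, and $V(v-)\le x$ for $v>\tau$. Cutting up $(0,t]\times(0,x]$ thus gives
\begin{equation}\label{e:Zdec}
Z_k(t)=Z_r(\tau)-\bigl(M_1(t)-M_1(\tau)\bigr)-\tN^*(\cS(t,x))+O(\log r),
\end{equation}
where
$$\cS(t,x)=\{(v,y):t_0<v\le t,\ 0<y-r/v\le x-V(v-)\}.$$

We compare \eqref{e:Gdec} and \eqref{e:Zdec} term by term. The rectangle $(\tau,t]\times(0,x]$ holds $k-r\le d$ points. So its area is at most $Cd$ by \eqref{e:reg}, and then $|x(t-\tau)-(k-r)|\le\omega(Cd)$. Also $x(t-\tau_0)=(k-r)(1+Z_k(t)/k)$. By Lemma \ref{lem:mod},
$$r|\tau-\tau_0|=O_P(\Delta+d/\sqrt r)=O_P(\Delta).$$
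Both $tG_r(t)$ and $m_1(t)$ are Brownian motions run at a speed of order $r$. By the Brownian modulus of continuity and Proposition \ref{prop:one}, the first two terms of \eqref{e:Zdec} differ from those of \eqref{e:Gdec} by $O_P(\sqrt{\Delta\log r})$.

For $\tau\wedge\tau_0\le v\le t$, Lemma \ref{lem:reg}(a) shows that $(t,x)$ and $(v,V(v-))$ are at distance at most $Cd$. So, by \eqref{e:basic} and Lemma \ref{lem:mod},
$$(x-V(v-))-(x_0-r/v)=Z_k(t)/t-Z_r(v-)/v=O_P(\Delta).$$
Hence the symmetric difference of $\cS(t,x)$ and $\cT((\tau_0,t])$ has area $O_P(\Delta)$. Now condition on $V$ and apply \eqref{e:bern} to $N^*$. With probability tending to $1$, for all $k$, $t$ and all integers $z\in[0,3r]$,
\begin{multline*}
|\tN^*(\cS(t,z))-\tN^*(\cT((\tau_0,t]))|\\
\le C\bigl(|\cS(t,z)\,\triangle\,\cT((\tau_0,t])|\log r\bigr)^{1/2}+C\log r.
\end{multline*}
This extends to real $z$, since $\cS(t,z)$ increases with $z$ and its area grows at rate at most $3$. Take $z=x$ and use Lemma \ref{lem:tri}. The third terms of \eqref{e:Gdec} and \eqref{e:Zdec} then also differ by $O_P(\sqrt{\Delta\log r})$.
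\end{proof}

\subsection{The original scale and discrete time}

\begin{Corollary}\label{cor:transfer}
{\rm(a)} Suppose that, for large $y$, $q$ is twice differentiable with $q'(y)<0$ and $|q''(y)|\le C|q'(y)|/y$. This includes $Q(x)=x^{-\alpha}$, $\alpha>0$, and $Q(x)=e^{-x}$. Then Theorems \ref{thm:lower} and \ref{thm:upper} hold with $Z_k(t)$ replaced by
$$t\bigl(Y^{(k)}(t)-q(k/t)\bigr)/q'(k/t).$$

{\rm(b)} Let $M^{(k)}_j$ be the $k$th largest of the first $j$ terms of an iid sequence with continuous distribution function $F$, and let $n\ge r^2$. Replace $Z_k(t)$ by
$$nt\bigl(1-F(M^{(k)}_{\lfloor nt\rfloor})\bigr)-k.$$
Then Theorem \ref{thm:upper} holds, and Theorem \ref{thm:lower} holds along every sequence with $d/\log r\to\infty$.
\end{Corollary}

\begin{proof}
In (a), Taylor's formula and Lemma \ref{lem:mod} show that the new process is $Z_k(t)+O_P(1)$ uniformly.

In (b), realise the iid variables, transformed by $n(1-F(\cdot))$, as the heights of the successive points of $N$ in $(0,\infty)\times(0,n]$. If $\sigma_j$ are their arrival times, then $n(1-F(M_j^{(k)}))=V_k(\sigma_j)$ and $\sup_{1\le t\le3}|\sigma_{\lfloor nt\rfloor}-t|=O_P(1/r)$. By Lemma \ref{lem:reg}(a), the new process is $Z_k(t)+O_P(\log r)$ uniformly.

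In both cases the difference is $O_P(\rho(r,d))$, which gives the upper bound. Where the lower bound is claimed, the difference is $o_P(\rho(r,d))$, and we apply Theorem \ref{thm:lower} with a slightly smaller $p$.
\end{proof}

\section{Closing thoughts}\label{sec:final}
The threshold $1/2$ in Theorem \ref{thm:lower} cannot be lowered for symmetric processes, as one sees by multiplying $(Z_r,Z_{r+d})$ by an independent fair sign. For Gaussian processes we expect any $p>0$ to be allowed, but have not proved it. Nor have we identified the best constant in front of $\rho(r,d)$, or decided whether the Brownian sheet gives a better constant than every other Gaussian process.

The restriction $d\le r$ ensures that, during $1\le t\le3$, the two paths visit a common range of heights. When $d/r$ stays above a constant larger than $2$ they no longer do so, and the obstruction of Section \ref{sec:two} disappears. This suggests that the error for a pair of ranks returns to order $\log r$ there. It would be interesting to describe the transition near $d=2r$.

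\begin{thebibliography}{99}

\bibitem{Bahadur}
R.~R. Bahadur.
\newblock A note on quantiles in large samples.
\newblock {\em Ann. Math. Statist.}, 37:577--580, 1966.

\bibitem{Bartfai}
P.~B\'artfai.
\newblock Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation.
\newblock {\em Studia Sci. Math. Hungar.}, 1:161--168, 1966.

\bibitem{BMR}
B.~Buchmann, R.~Maller, and S.~I. Resnick.
\newblock Processes of $r$th largest.
\newblock arXiv:1607.08674, 2016. Published in {\em Extremes}, 2018. Our references are to the arXiv version.

\bibitem{CL}
N.~Castelle and F.~Laurent-Bonvalot.
\newblock Strong approximations of bivariate uniform empirical processes.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 34:425--480, 1998.

\bibitem{CR}
M.~Cs\"org\H{o} and P.~R\'ev\'esz.
\newblock Strong approximations of the quantile process.
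\newblock {\em Ann. Statist.}, 6:882--894, 1978.

\bibitem{D97}
P.~Deheuvels.
\newblock Strong laws for local quantile processes.
\newblock {\em Ann. Probab.}, 25:2007--2054, 1997.

\bibitem{D98}
P.~Deheuvels.
\newblock On the approximation of quantile processes by Kiefer processes.
\newblock {\em J. Theoret. Probab.}, 11:997--1018, 1998.

\bibitem{D00}
P.~Deheuvels.
\newblock Strong approximation of quantile processes by iterated Kiefer processes.
\newblock {\em Ann. Probab.}, 28:909--945, 2000.

\bibitem{DK}
W.~Dziubdziela and B.~Kopoci\'nski.
\newblock Limiting properties of the $k$-th record values.
\newblock {\em Zastos. Mat.}, 15:187--190, 1976.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev.
\newblock {\em Limit Theorems for Stochastic Processes}.
\newblock Springer, Berlin, second edition, 2003.

\bibitem{Kiefer}
J.~Kiefer.
\newblock Deviations between the sample quantile process and the sample df.
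\newblock In {\em Nonparametric Techniques in Statistical Inference}, pages 299--319. Cambridge Univ. Press, 1970.

\bibitem{KMT}
J.~Koml\'os, P.~Major, and G.~Tusn\'ady.
\newblock An approximation of partial sums of independent RV's and the sample DF. I.
\newblock {\em Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.

\bibitem{Kurtz}
T.~G. Kurtz.
\newblock Strong approximation theorems for density dependent Markov chains.
\newblock {\em Stochastic Process. Appl.}, 6:223--240, 1978.

\bibitem{Labouriau}
R.~Labouriau.
\newblock Markov properties of $k$-record processes via order statistics.
\newblock arXiv:2607.11283, 2026.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer, Berlin, 1991.

\bibitem{Massart}
P.~Massart.
\newblock Strong approximation for multivariate empirical and related processes, via KMT constructions.
\newblock {\em Ann. Probab.}, 17:266--291, 1989.

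\bibitem{Prodhomme}
A.~Prodhomme.
\newblock Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales.
\newblock arXiv:2010.06861, 2020.

\bibitem{Tusnady}
G.~Tusn\'ady.
\newblock A remark on the approximation of the sample DF in the multidimensional case.
\newblock {\em Period. Math. Hungar.}, 8:53--55, 1977.

\bibitem{Zaitsev}
A.~Yu. Zaitsev.
\newblock Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments.
\newblock {\em ESAIM Probab. Statist.}, 2:41--108, 1998.

\end{thebibliography}
\end{document}
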